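# A pathwise proof of guaranteed accuracy for truncated sequential estimation in the Cox–Ingersoll–Ross model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truncated sequential estimation of the drift of a Cox–Ingersoll–Ross process is considered. A short proof is given of the non-asymptotic mean square accuracy theorem of Ben Alaya, Ngô and Pergamenchtchikov for the two-dimensional parameter. The proof rests on one pathwise inequality: the observed information deviates from linear growth by no more than an affine function of the running maximum of the score martingale. No Poisson equation, ergodic theorem or upper bound on the moments of the process is needed, and the polynomial remainders become exponential. The same inequality gives the scalar accuracy bounds with their explicit constants, and the asymptotic optimality of the procedures.

## 1. Introduction

### 1.1. Motivations

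This paper concerns the estimation, within a prescribed time $T$, of the drift of the Cox–Ingersoll–Ross (CIR) process

$$dX_t=(a-bX_t)\,dt+\sqrt{\sigma X_t}\,dW_t,\qquad X_0=x>0. \tag{1}$$

Here $a,b>0$, the coefficient $\sigma>0$ is known, and $W$ is a standard Brownian motion. The invariant density is $q_\theta(y)=\beta^\alpha y^{\alpha-1}e^{-\beta y}/\Gamma(\alpha)$, $y>0$, with $\alpha=2a/\sigma$ and $\beta=2b/\sigma$.

The process is a standard model for interest rates (Cox, Ingersoll and Ross 1985) and for volatility (Heston 1993). Its maximum likelihood estimators have random denominators, so their risk at a fixed time is hard to bound. The classical remedy is to stop when the observed information reaches a given level (Novikov 1972). For the model (1) this was done by Novikov, Shiryaev and Kordzakhia (2024) and by Ben Alaya, Ngô and Pergamenchtchikov (2025a). Truncated procedures, which also respect a deadline, were studied in discrete time by Konev and Pergamenshchikov (1990).

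Truncated procedures for (1) were constructed by Ben Alaya, Ngô and Pergamenchtchikov (2025b), cited below as [BNP]. We take as their main theorem the guaranteed accuracy bound for the pair $(a,b)$, [BNP, Theorem 3.2]. Its scalar counterparts are Theorems 2.1 and 2.3 there. The only proof of the main theorem that we know is the original one, which uses four ingredients:

1. bounds on the moments of $X_t$, uniform in time, from Ben Alaya and Kebaier (2013);
2. concentration inequalities for $\int X_s\,ds$ and $\int\min(X_s^{-1},r)\,ds$, the second obtained by solving a Poisson equation as in Galtchouk and Pergamenshchikov (2007);
3. an $L^p$ estimate for the information matrix at random times, imported from Ben Alaya, Ngô and Pergamenchtchikov (2025a, Lemma A7);
4. a tail bound for the number of stages of the procedure, obtained by summing the fluctuations of all stages.

Our goal is to prove the theorem without any of them.

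### 1.2. Main contributions

The drifts of $X$ and of $\ln X$ always point toward a fixed level. An integrated drift of this kind cannot outgrow the noise that it compensates. Up to constant factors, these two integrated drifts are the deviations of the information matrix from linear growth. The two noises are the coordinates of the score, whose quadratic variation is bounded by the stopping rule itself. This gives a Gaussian concentration inequality that holds up to and including the stopping time, and it replaces ingredients 1–3. Ingredient 4 is unnecessary because the initial stages of the procedure coincide, so only the first has to be examined.

The result is Theorem 3.1, which contains the main theorem of [BNP] and sharpens it. **Its whole proof consists of Sections 3.1 and 4.1.** The remaining sections derive the scalar bounds and the optimality properties from the same idea.

Several tools are borrowed. The procedures and Step 1 of the proof of Theorem 3.1 come from [BNP] and its predecessor. The Itô identities for $X$ and $\ln X$ are standard and also appear in [BNP]. There the boundary terms are estimated through moments of the process, as they are in the recent work of Poberezhets and Ralchenko (2026) on moment estimators. Lemma 4.1 is the classical last-exit argument, familiar from the reflection problem of Skorokhod (1961). Di Nunno, Mishura and Yurchenko-Tytarenko (2020) use related pathwise arguments for equations with singular drift. The lower bound in the Appendix follows the van Trees method of Gill and Levit (1995).

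### 1.3. Organisation of the paper

Section 2 fixes the notation and treats one unknown parameter. Section 3 contains the main theorem and then the optimality properties. The concentration inequalities are proved in Section 4, independently of the results before it. Section 5 concludes. The Appendix states the standard facts we use and proves the lower bound for the risk.

## 2. Scalar truncated sequential procedures

Put

$$A_t=\int_0^t\frac{ds}{X_s},\qquad B_t=\int_0^tX_s\,ds,\qquad \eta^{(1)}_t=\int_0^t\frac{dW_s}{\sqrt{X_s}},\qquad \eta^{(2)}_t=-\int_0^t\sqrt{X_s}\,dW_s,$$

and, for a level $r\ge1$,

$$f_1=\int_0^\infty\frac{q_\theta(y)}{y}\,dy=\frac{2b}{2a-\sigma},\qquad f_2=\frac ab,\qquad \nu_\theta=\int_0^\infty\min(y^{-1},r)\,q_\theta(y)\,dy<f_1 .$$

We use $A$, $\eta^{(1)}$, $f_1$ and $\nu_\theta$ only when $a>\sigma/2$, in which case $X$ stays positive.

The unknown parameter $\theta$ ranges over a compact set $\Theta$. The subscripts min and max denote extrema over $\Theta$, except that $\theta_{\max}=\max_\Theta|\theta|^2$. Constants $c,C,K$ never depend on $\theta$, $H$, $T$ or $r$. The explicit constants of [BNP] are built from $\mathbf x_p=\sup_{t\ge0}\sup_{\theta\in\Theta}\mathbf E_\theta X_t^p$ and

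$$L_m=3^{2m-1}\Big(2\mathbf x_{2m}+\sigma^m\big(m(2m-1)\big)^m\mathbf x_m\Big),\qquad
Q=\frac{4e^{\beta_{\max}}}{\alpha_{\min}}+\frac{2^{\alpha_{\max}}\Gamma_{\max}}{\beta_{\min}^{\alpha_{\min}}\wedge\beta_{\min}^{\alpha_{\max}}}+\frac{2^{\alpha_{\max}}}{\beta_{\min}},$$

where $\Gamma_{\max}$ is the maximum of $\Gamma$ on $[\alpha_{\min},\alpha_{\max}]$.

The two scalar problems are described by the following table.

| $\theta$ | $\Theta$ lies in | $Y_t$ | $G_t$ | $\eta_t$ | $F$ |
|---|---|---|---|---|---|
| $b$ | $(0,\infty)$ | $at-X_t+x$ | $B_t$ | $\eta^{(2)}_t$ | $f_2$ |
| $a$ | $(\sigma/2,\infty)$ | $bt+\int_0^tX_s^{-1}dX_s$ | $A_t$ | $\eta^{(1)}_t$ | $f_1$ |

In both, $Y$ and $G$ are observed, and (1) gives

$$Y_t=G_t\theta+\sqrt\sigma\,\eta_t,\qquad \langle\eta\rangle_t=G_t. \tag{2}$$

Let $t_z=\inf\{t\ge0:\operatorname{tr}G_t\ge z\}$, where the trace of a scalar is the scalar itself. The truncated procedure with threshold $H$ stops at $t_H\wedge T$ and returns $\tilde\theta_{H,T}=H^{-1}Y_{t_H}\mathbf 1_{\{t_H\le T\}}$.

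**Theorem 2.1.** *Let $m\ge2$.*

*(i) Let $\theta=b$ and $a_*=a/b_{\max}$. For $T\ge1$ and $0<H<a_*T$,*

$$\sup_{\theta\in\Theta}\mathbf E_\theta(\tilde\theta_{H,T}-\theta)^2\le\frac\sigma H+\frac{b_{\max}^2L_mT^m}{b_{\min}^{2m}(a_*T-H)^{2m}} .$$

*(ii) Let $\theta=a$ and $\nu_*=\inf_\Theta\nu_\theta$. For $T>0$ and $0<H<\nu_*T$,*

$$\sup_{\theta\in\Theta}\mathbf E_\theta(\tilde\theta_{H,T}-\theta)^2\le\frac\sigma H+\frac{a_{\max}^2L_m(4r/\sigma)^{2m}T^m}{(\nu_*T-H)^{2m}} .$$

*Proof.* On $\{t_H\le T\}$ the error equals $\sqrt\sigma\,\eta_{t_H\wedge T}/H$, and $\mathbf E_\theta\eta_{t_H\wedge T}^2\le H$. The risk is therefore at most $\sigma/H+\theta^2\,\mathbf P_\theta(G_T<H)$. Apply Proposition 4.3 with $d=a_*T-H$ in case (i), and with $d=\nu_*T-H$ in case (ii). ∎

**Remark 1.** Part (i) is [BNP, Theorem 2.1]. Part (ii) is [BNP, Theorem 2.3] with $4$ in place of $Q$. It implies that theorem, since $Q\ge4\beta_{\min}/\alpha_{\min}+\alpha_{\min}/\beta_{\min}\ge4$.

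## 3. Two-dimensional truncated sequential procedure

### 3.1. Guaranteed estimation

Now let $\theta=(a,b)^\top$, and let $\Theta\subset(\sigma/2,\infty)\times(0,\infty)$ be compact. The identities (2) hold with $\eta=(\eta^{(1)},\eta^{(2)})^\top$ and with $Y$ and $G$ as below:

$$Y_t=\begin{pmatrix}\int_0^tX_s^{-1}dX_s\\ x-X_t\end{pmatrix},\qquad G_t=\begin{pmatrix}A_t&-t\\-t&B_t\end{pmatrix},\qquad F=\begin{pmatrix}f_1&-1\\-1&f_2\end{pmatrix}.$$

The matrix $F=F(\theta)$ is positive definite because $f_1f_2>1$. The times $t_z$ are defined as before, and $t_z\le z/2$ because $y+y^{-1}\ge2$. We write $|\cdot|$ for the Euclidean norm of vectors and matrices, and set

$$\tilde F=\frac F{\operatorname{tr}F},\qquad u_*=\max_\Theta|\tilde F^{-1}|^2,\qquad \bar\mu=\min_\Theta\operatorname{tr}F,\qquad \mu_*=\mu_*(r)=\inf_\Theta\,(f_2+\nu_\theta).$$

Since $\tilde F$ has an eigenvalue at most $1/2$, we have $u_*\ge4$. The function $\mu_*(r)$ is nondecreasing, and $\mu_*(r)<\bar\mu$ because $\nu_\theta<f_1$.

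We recall the procedure of [BNP]. Fix an increasing sequence $\kappa_n^*\ge n$ with $\sum1/\kappa_n^*<\infty$. The further growth conditions imposed in [BNP] will not be needed. For $H\ge1$ put

$$N=\lfloor2u_*H\rfloor,\qquad \kappa_n=\begin{cases}H,&n\le N,\\ \kappa_n^*,&n>N,\end{cases}\qquad \rho_H=\sum_{n>N}\frac1{\kappa_n^*}.$$

Stage $n$ ends at time $s_n=t_{\kappa_n}$. It produces the estimator $\hat\theta_n=G_{s_n}^{-1}Y_{s_n}$ and the weight $w_n=(\kappa_n|G_{s_n}^{-1}|)^{-1}$, both taken to be zero if $G_{s_n}$ is singular. Let

$$\upsilon_H=\inf\Big\{j\ge1:\sum_{n\le j}w_n^2\ge H\Big\},\qquad \tau_H=s_{\upsilon_H},\qquad
\tilde\theta_{H,T}=\frac{\sum_{n\le\upsilon_H}w_n^2\hat\theta_n}{\sum_{n\le\upsilon_H}w_n^2}\,\mathbf 1_{\{\tau_H\le T\}},$$

with $s_\infty=\infty$. Observation stops at $\tau_H\wedge T$.

**Theorem 3.1.** *(i) There is $c>0$ such that, whenever $1\le H<\bar\mu T$,*

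$$\sup_{\theta\in\Theta}\mathbf E_\theta|\tilde\theta_{H,T}-\theta|^2\le\frac{(2u_*+\rho_H)\sigma}H+4\theta_{\max}\Big(e^{-c(\bar\mu T-H)^2/H}+e^{-cH}\Big). \tag{3}$$

*(ii) For every $m\ge2$ and every $Z>0$ there is a constant $v$ such that, whenever $r\ge1$ and $1\le H<\mu_*T$,*

$$\sup_{\theta\in\Theta}\mathbf E_\theta|\tilde\theta_{H,T}-\theta|^2\le\frac{(2u_*+\rho_H)\sigma}H+\frac{T^m\theta_{\max}r^{2m}Z}{(\mu_*T-H)^{2m}}+\frac{v\,\theta_{\max}}{H^{2m}}. \tag{4}$$

Theorem 3.2 of [BNP] is (4) for the particular value

$$Z=Z_m=2^{2m}L_m\big(b_{\min}^{-2m}+(Q/\sigma)^{2m}\big).$$

There $v$ is written $2^{4m+1}\mathbf v^*_{2m}$, where $\mathbf v^*_{2m}$ is likewise only asserted to exist.

*Proof.* **Step 1: reduction to the probability of missing the deadline.** By (2), $w_n|\hat\theta_n-\theta|\le\sqrt\sigma\,|\eta_{s_n}|/\kappa_n$. On $\{\tau_H\le T\}$ we have $\sum_{n\le\upsilon_H}w_n^2\ge H$, so the convexity of $|\cdot|^2$ gives

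$$|\tilde\theta_{H,T}-\theta|^2\le\frac\sigma H\sum_{n\ge1}\frac{|\eta_{s_n}|^2}{\kappa_n^2}+\theta_{\max}\mathbf 1_{\{\tau_H>T\}}. \tag{5}$$

Since $\mathbf E_\theta|\eta_{s_n}|^2=\kappa_n$, the first term has expectation at most $(2u_*+\rho_H)\sigma/H$.

**Step 2: one random variable controls the duration.** Put

$$\Delta_t=|A_t-f_1t|+|B_t-f_2t|,\qquad \zeta_H=\sup_{t\le t_H}\Delta_t. \tag{6}$$

The matrix $G_t-tF$ is diagonal, so its norm and the modulus of its trace are at most $\Delta_t$. As $\operatorname{tr}G_{t_H}=H$ and $|\tilde F|\le1$, it follows that

$$|t_H\operatorname{tr}F-H|\le\zeta_H,\qquad |G_{t_H}-H\tilde F|\le2\zeta_H. \tag{7}$$

The function $\psi(M)=\det M/|M|$ is uniformly continuous on the compact set of positive semidefinite $2\times2$ matrices of trace one. It equals $1/|M^{-1}|$ when $M$ is invertible, and $0$ otherwise. Thus $w_1=\psi(G_{t_H}/H)$ and $\psi(\tilde F)^2\ge1/u_*$. By (7) there is $\varepsilon>0$, depending only on $u_*$, such that $\zeta_H\le\varepsilon H$ implies $w_1^2\ge2/(3u_*)$.

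The first $N$ stages coincide, and $N\ge2u_*H-1\ge3u_*H/2$. So $\zeta_H\le\varepsilon H$ implies $\sum_{n\le N}w_n^2=Nw_1^2\ge H$. Combining this with the first inequality in (7), we obtain

$$\zeta_H\le\min(\varepsilon H,\ \bar\mu T-H)\quad\Longrightarrow\quad\upsilon_H\le N\ \text{ and }\ \tau_H=t_H\le T. \tag{8}$$

By Theorem 4.2, $\mathbf P_\theta(\zeta_H>y)\le4e^{-y^2/(8K^2H)}$. Together with Step 1 and (8), this proves (3).

**Step 3: from (3) to (4).** Since $H<\mu_*T<\bar\mu T$, and $y^pe^{-y}$ is bounded on $[0,\infty)$ for each $p>0$, there is $C$ such that

$$4e^{-cH}\le\frac C{H^{2m}},\qquad 4e^{-c(\bar\mu T-H)^2/H}\le\frac{CT^m}{(\mu_*T-H)^{2m}} .$$

Choose $r_0\ge1$ with $r_0^{2m}Z\ge C$. For $r\ge r_0$, (4) follows at once.

For $r<r_0$ we have $H<\mu_*(r_0)T$. Hence $\bar\mu T-H\ge c_0H$, where $c_0=\bar\mu/\mu_*(r_0)-1>0$. Both exponentials in (3) are then at most a constant times $H^{-2m}$, and (4) follows again. ∎

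**Remark 2.** The explicit constant $Z_m$ can also be obtained directly. For $T\ge1$, Proposition 4.3 with $d=(\mu_*T-H)/2$ gives

$$\mathbf P_\theta(t_H>T)\le\mathbf P_\theta(B_T<f_2T-d)+\mathbf P_\theta(A_T<\nu_\theta T-d)\le\frac{T^mr^{2m}Z_m}{(\mu_*T-H)^{2m}} .$$

So for $Z=Z_m$ and $T\ge1$, the bound (4) holds with any $v$ such that $\sup_\Theta\mathbf P_\theta(\upsilon_H>N)\le vH^{-2m}$. This is the role the constant plays in [BNP].

### 3.2. Optimality properties

This subsection treats the three problems together. Let $k\in\{1,2\}$ be the dimension of $\theta$. For $k=1$ we have $\tilde F=1$, $\bar\mu=\min_\Theta F$ and $\tau_H=t_H$, and we take $\Delta_t=|G_t-tF|$ in (6). Then (7) still holds.

Let $(\tau_T^*,\theta_T^*)=(\tau_H\wedge T,\tilde\theta_{H,T})$, where the threshold $H=H_T$ satisfies

$$\frac HT\to\bar\mu,\qquad \frac{\bar\mu T-H}{\sqrt{T\ln T}}\to+\infty\qquad\text{as }T\to\infty. \tag{9}$$

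The thresholds of [BNP] satisfy (9). They minimise a function $c_1/H+c_2r^{2m}T^m/(\mu T-H)^{2m}$, where $\mu$ is $a_*$, $\nu_*$ or $\mu_*$. They therefore solve

$$(\mu T-H)^{2m+1}=Cr^{2m}T^mH^2.$$

For $\theta=b$ one has $r=1$, $m\ge2$ and $\mu=\bar\mu$. Otherwise, as in [BNP, Corollary 2.4 and Remark 2], one takes $r\to\infty$ with $r=O(T^\delta)$, $0<\delta<1/2$ and $m>(1-2\delta)^{-1}$. Then $\mu\to\bar\mu$ from below, by Dini's theorem. In all cases the equation gives first $\mu T-H=o(T)$, and then $\mu T-H\ge cT^{(m+2)/(2m+1)}$. The last exponent exceeds $1/2$, so (9) holds.

Following [BNP], consider two classes of sequential procedures $(\tau,\hat\theta)$. The class $\mathcal H_s(\theta_0,\gamma)$ requires $\mathbf E_\theta\tau\le s$ for $|\theta-\theta_0|<\gamma$. The class $\Xi_T^*$ requires $\mathbf E_\theta\tau\le\mathbf E_\theta\tau_T^*$ for $\theta\in\Theta$.

**Theorem 3.2.** *Assume (9).*

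*(i) Fix an admissible parameter $\theta_0$, put $F_0=F(\theta_0)$, and build the procedure for $\Theta=\{|\theta-\theta_0|\le\gamma\}$. Then*

$$\lim_{\gamma\to0}\liminf_{T\to\infty}\frac{\inf_{\mathcal H_T(\theta_0,\gamma)}\sup_{|\theta-\theta_0|<\gamma}\mathbf E_\theta|F_0^{1/2}(\hat\theta-\theta)|^2}{\sup_{|\theta-\theta_0|<\gamma}\mathbf E_\theta|F_0^{1/2}(\theta_T^*-\theta)|^2}=1 .$$

*(ii) If the compact set $\Theta$ has an interior point, then*

$$\lim_{T\to\infty}\frac{\inf_{\Xi_T^*}\sup_{\theta\in\Theta}\mathbf E_\theta|\tilde F^{1/2}(\hat\theta-\theta)|^2}{\sup_{\theta\in\Theta}\mathbf E_\theta|\tilde F^{1/2}(\theta_T^*-\theta)|^2}=1 .$$

*Proof.* We first show that, uniformly on $\Theta$,

$$\frac{\mathbf E_\theta\tau_T^*}H\to\frac1{\operatorname{tr}F},\qquad H\,\mathbf E_\theta|\tilde F^{1/2}(\theta_T^*-\theta)|^2\le k\sigma+o(1). \tag{10}$$

Let $\Omega_T=\{\zeta_H\le\bar\mu T-H\}$. Theorem 4.2 and (9) give $\mathbf P_\theta(\Omega_T^c)=o(1/T)$. Since $\bar\mu T-H=o(H)$, (7) and (8) show that on $\Omega_T$, for large $T$,

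$$\frac{\tau_T^*}H=\frac1{\operatorname{tr}F}+o(1),\qquad \frac{G_{t_H}}H=\tilde F+o(1),\qquad \theta_T^*-\theta=\frac{\sqrt\sigma}H\big(\tilde F^{-1}+o(1)\big)\eta_{t_H}.$$

These error terms have deterministic bounds, uniform in $\theta$. As $\tau_T^*\le T$, the first claim in (10) follows.

Next, $\mathbf E_\theta|\eta_{t_H}|^2=H$. Since $|G_{t_H}|\le H$, we also have

$$H^{-1}\mathbf E_\theta|\tilde F^{-1/2}\eta_{t_H}|^2=\operatorname{tr}\big(\tilde F^{-1}\mathbf E_\theta G_{t_H}/H\big)\to k .$$

So $\Omega_T$ contributes at most $k\sigma+o(1)$ to the second quantity in (10). By (5), or by (2) when $k=1$, the complement contributes at most

$$H\theta_{\max}\mathbf P_\theta(\Omega_T^c)+CH^{-1}\mathbf E_\theta|\eta_{t_H}|^2\mathbf 1_{\Omega_T^c}+\sigma\rho_H ,$$

the last term being absent for $k=1$. This tends to zero by the Cauchy–Schwarz inequality, since (A.1) gives $\mathbf E_\theta|\eta_{t_H}|^4\le CH^2$. Thus (10) holds.

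Both ratios are at most $1$, because $(\tau_T^*,\theta_T^*)$ belongs to both classes. Below, $\epsilon_\gamma$ denotes quantities that tend to $0$ with $\gamma$.

In (i), continuity gives $F_0\le(1+\epsilon_\gamma)\bar\mu\tilde F(\theta)$ on the ball. By (9) and (10), $T$ times the denominator has upper limit at most $k\sigma+\epsilon_\gamma$. By Proposition A.1, $T$ times the numerator has lower limit at least $k\sigma-\epsilon_\gamma$.

In (ii), take an interior point $\theta_0$ and a small ball of radius $\gamma$ around it. Let $s$ be the supremum of $\mathbf E_\theta\tau_T^*$ over this ball. Then $\Xi_T^*\subset\mathcal H_s(\theta_0,\gamma)$, and $s/H\to(1+\epsilon_\gamma)/\operatorname{tr}F_0$ by (10). On the ball, $\tilde F(\theta)\ge(1-\epsilon_\gamma)F_0/\operatorname{tr}F_0$. Applying Proposition A.1 and letting $\gamma\to0$, we find that $H$ times the numerator has lower limit at least $k\sigma$. The matching bound for the denominator is (10). ∎

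**Remark 3.** Part (i) recovers Theorems 2.6, 2.9 and 3.6 of [BNP], whose proofs make the same choice of $\Theta$. Part (ii) recovers Theorems 2.7, 2.10 and 3.7. These are stated for every compact set, but their proofs use an interior point through condition $\mathbf C_1$ of that paper. Some such assumption is necessary, since the numerator vanishes when $\Theta$ is a single point.

## 4. Concentration inequalities for the CIR model

### 4.1. The pathwise inequality

**Lemma 4.1.** *Let $D\in C^1[0,t]$ with $D_0=0$, and let $h$ be continuous on $[0,t]$. If $D_s'\le0$ whenever $D_s>h_s$, then $D_t\le\max_{s\le t}h_s^+$. If $D_s'$ always has the sign of $h_s-D_s$, then $|D_t|\le\max_{s\le t}|h_s|$.*

*Proof.* Let $\bar h=\max_{s\le t}h_s^+$ and suppose that $D_t>\bar h$. Let $s<t$ be the last time at which $D_s\le\bar h$. Then $D'\le0$ on $(s,t]$, so $D_t\le D_s\le\bar h$, a contradiction. For the second claim, apply the first to $(D,h)$ and to $(-D,-h)$. ∎

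**Theorem 4.2.** *Let $\eta_t^*$ be the largest modulus attained on $[0,t]$ by a coordinate of $\eta$. In each of the three problems there is $K>0$ such that, for all $\theta\in\Theta$, almost surely*

$$\Delta_t\le K(1+\eta_t^*)\qquad\text{for all }t\ge0. \tag{11}$$

*Consequently, $\mathbf P_\theta(\zeta_H>y)\le4e^{-y^2/(8K^2H)}$ for all $H\ge1$ and $y\ge0$.*

*Proof.* Equation (1) can be written as

$$f_2-X_t=h_t-D_t,\qquad D_t=b(f_2t-B_t),\qquad h_t=f_2-x+\sqrt\sigma\,\eta_t^{(2)}. \tag{12}$$

Here $D_t'=b(f_2-X_t)$ has the sign of $h_t-D_t$.

When $a>\sigma/2$, Itô's formula gives $\ln X_t=\ln x+bA_t/f_1-bt+\sqrt\sigma\,\eta_t^{(1)}$. Hence, for $0<\nu\le f_1$,

$$\ln(\nu X_t)\le h_t-D_t,\qquad D_t=\frac b\nu(\nu t-A_t),\qquad h_t=\ln(\nu x)+\sqrt\sigma\,\eta_t^{(1)}, \tag{13}$$

with equality if $\nu=f_1$. Here $D_t'=b\big(1-1/(\nu X_t)\big)$ has the sign of $\ln(\nu X_t)$.

Apply Lemma 4.1 to (12), and to (13) with $\nu=f_1$. This gives

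$$|B_t-f_2t|\le\frac1b\Big(|f_2-x|+\sqrt\sigma\max_{s\le t}|\eta_s^{(2)}|\Big),\qquad |A_t-f_1t|\le\frac{f_1}b\Big(|\ln(f_1x)|+\sqrt\sigma\max_{s\le t}|\eta_s^{(1)}|\Big).$$

The coefficients are bounded on $\Theta$, which proves (11).

Up to time $t_H$, each coordinate of $\eta$ has quadratic variation at most $H$. For $y\ge2K$, (11) and the exponential inequality (A.1) therefore give

$$\mathbf P_\theta(\zeta_H>y)\le\mathbf P_\theta\big(\eta^*_{t_H}>y/(2K)\big)\le4e^{-y^2/(8K^2H)}.$$

For $y<2K$ the right-hand side exceeds $1$. ∎

In particular $\zeta_H<\infty$ almost surely. This forces $t_H<\infty$ in the scalar problems too.

### 4.2. Explicit constants

The next statement is used only in Theorem 2.1 and Remark 2.

**Proposition 4.3.** *Let $m\ge2$, $d>0$ and $\theta\in\Theta$. Then*

$$\mathbf P_\theta(B_T<f_2T-d)\le\frac{L_mT^m}{(bd)^{2m}}\qquad\text{for }T\ge1,$$

*and, if $a>\sigma/2$,*

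$$\mathbf P_\theta(A_T<\nu_\theta T-d)\le L_mT^m\Big(\frac{4r}{\sigma d}\Big)^{2m}\qquad\text{for }T>0 .$$

*Proof.* Let $\bar x=\max(x,f_2)$. Since $X_0=x$ and $\mathbf E_\theta X_t\to f_2$, Jensen's inequality gives $\bar x^p\le\mathbf x_p$ for $p\ge1$.

For a continuous local martingale $M$ with $M_0=0$ and a number $V>0$, put

$$R=V^{-1/2}\sup\{M_t:\langle M\rangle_t\le V\},\qquad \Lambda=\bar x+\sqrt{\sigma\bar x}\,(1+R).$$

By (A.1), $\mathbf E_\theta R^{2m}\le2^m\Gamma(m+1)\le(2m)^m$. Also $1+(2m)^m\le(3m)^m\le(m(2m-1))^m$ for $m\ge2$. Hence

$$\mathbf E_\theta\Lambda^{2m}\le3^{2m-1}\Big(\bar x^{2m}+\sigma^m\bar x^m\big(1+(2m)^m\big)\Big)\le L_m. \tag{14}$$

For the first bound take $M=\eta^{(2)}$ and $V=f_2T$. On the event $\{B_T<f_2T-d\}$ we have $\langle M\rangle_T\le V$, and Lemma 4.1 applied to (12) gives

$$bd<f_2+\sqrt{\sigma f_2T}\,R\le\sqrt T\,\Lambda .$$

Markov's inequality and (14) prove the claim.

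For the second bound take $\nu=\nu_\theta$, $M=\eta^{(1)}$ and $V=\nu T$. On the event $\{A_T<\nu T-d\}$, Lemma 4.1 applied to (13), together with $\ln y\le\sqrt y$, gives

$$d<\frac{\nu^{3/2}}b\big(\sqrt x+\sqrt{\sigma T}\,R\big).$$

The ratio $\Gamma(\alpha-\frac12)/\Gamma(\alpha)$ decreases in $\alpha$, and $\alpha>1$. So Jensen's inequality yields

$$\nu^{3/2}\le r\int_0^\infty y^{-1/2}q_\theta(y)\,dy=r\sqrt\beta\,\frac{\Gamma(\alpha-\frac12)}{\Gamma(\alpha)}\le r\sqrt{\pi\beta}\le2r\sqrt{\alpha\beta}=\frac{4rb\sqrt{f_2}}\sigma .$$

Thus $\sigma d/(4r)<\bar x+\sqrt{\sigma\bar xT}\,R$. On the same event $d<\nu T\le rT$, so also $\sigma d/(4r)<\sigma T$. Since $\min(\bar x,\sigma T)\le\sqrt{\sigma\bar xT}$, these two bounds give $\sigma d/(4r)<\sqrt T\,\Lambda$. Markov's inequality and (14) finish the proof. ∎

## 5. Conclusion

- The two-dimensional guaranteed accuracy theorem of [BNP] follows from Itô's formula, a deterministic last-exit argument and the exponential martingale inequality.
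- The proof gives the stronger bound (3). Its remainders are exponential, it involves no auxiliary level $r$, and it holds on the larger range $1\le H<\bar\mu T$.
- The same pathwise argument gives the scalar bounds with explicit constants. Combined with the van Trees method, it gives asymptotic optimality for every threshold satisfying (9).

## A. Appendix

### A.1. Standard facts

Besides Itô's formula, the Itô isometry and Doob's $L^2$ inequality, we use the following.

**The CIR process.** Equation (1) has a unique nonnegative strong solution, and $\mathbf E_\theta X_t=f_2+(x-f_2)e^{-bt}$. If $a\ge\sigma/2$, the solution never reaches zero (Cox, Ingersoll and Ross 1985).

**The exponential inequality.** If $M$ is a continuous local martingale with $M_0=0$, then for $y,V>0$,

$$\mathbf P\big(M_t\ge y\text{ and }\langle M\rangle_t\le V\text{ for some }t\big)\le e^{-y^2/(2V)}. \tag{A.1}$$

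This is the maximal inequality for the positive supermartingale $\exp(\lambda M-\lambda^2\langle M\rangle/2)$ with $\lambda=y/V$ (Revuz and Yor 1999, Chapter IV).

**The likelihood** (used only in Section A.2). Let $\tau$ be a stopping time of the observed filtration, finite almost surely under $\mathbf P_\theta$ and $\mathbf P_{\theta_0}$. In each of the three problems, the density of $\mathbf P_\theta$ with respect to $\mathbf P_{\theta_0}$ on $\mathcal F_\tau$ is

$$\ell_\theta=e^{J(\theta)-J(\theta_0)},\qquad J(\theta)=\sigma^{-1}\big(\theta^\top Y_\tau-\tfrac12\theta^\top G_\tau\theta\big).$$

This is Girsanov's formula. See Ben Alaya and Kebaier (2013) for the CIR likelihood, and Revuz and Yor (1999, Chapter VIII, §1) for the passage to stopping times.

### A.2. A lower bound for sequential procedures

**Proposition A.1.** *Suppose that the closure of $U=\{|\theta-\theta_0|<\gamma\}$ lies in the parameter domain, and let $F_0=F(\theta_0)$. Then*

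$$\liminf_{s\to\infty}\ s\inf_{\mathcal H_s(\theta_0,\gamma)}\ \sup_{\theta\in U}\mathbf E_\theta|F_0^{1/2}(\hat\theta-\theta)|^2\ge\frac{\sigma k^2}{\sup_{\theta\in U}\operatorname{tr}(F_0^{-1}F(\theta))}.$$

*The right-hand side tends to $k\sigma$ as $\gamma\to0$.*

*Proof.* Let $(\tau,\hat\theta)\in\mathcal H_s(\theta_0,\gamma)$ and $\theta\in U$. By (11) and Doob's inequality, every finite stopping time $\tau'$ satisfies

$$\mathbf E_\theta\Delta_{\tau'}\le K\Big(1+2\sqrt{\mathbf E_\theta\operatorname{tr}G_{\tau'}}\Big).$$

Take $\tau'=\tau\wedge t_z$. The finite number $g=\mathbf E_\theta\operatorname{tr}G_{\tau'}$ then satisfies $g\le s\operatorname{tr}F+K(1+2\sqrt g)$, so $g=O(s)$ uniformly in $z$. Letting $z\to\infty$ gives $\mathbf E_\theta\operatorname{tr}G_\tau=O(s)$, and hence $\mathbf E_\theta\Delta_\tau=O(\sqrt s)$. Therefore, uniformly in $\theta$ and in the procedure,

$$\mathbf E_\theta|F_0^{-1/2}\eta_\tau|^2=\operatorname{tr}(F_0^{-1}\mathbf E_\theta G_\tau)\le s\operatorname{tr}(F_0^{-1}F(\theta))+O(\sqrt s). \tag{A.2}$$

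Fix a prior density $p=\chi^2$ with $\chi\in C_c^\infty(U)$, and let $\bar{\mathbf E}$ be the joint expectation over the parameter and the observations. Then $\bar{\mathbf E}|\nabla\ln p|^2\le4\int|\nabla\chi|^2<\infty$. We may assume that the Bayes risk $\mathcal R=\bar{\mathbf E}|F_0^{1/2}(\hat\theta-\theta)|^2$ is finite.

For each observed path, integration by parts gives

$$\int(\hat\theta-\theta)^\top\nabla(\ell_\theta p)\,d\theta=k\int\ell_\theta p\,d\theta .$$

By (2), $\nabla\ln\ell_\theta=\eta_\tau/\sqrt\sigma$ under $\mathbf P_\theta$. Take $\mathbf E_{\theta_0}$ of both sides and apply the Cauchy–Schwarz inequality, which also justifies the use of Fubini's theorem. We obtain

$$k=\bar{\mathbf E}\,(\hat\theta-\theta)^\top\Big(\frac{\eta_\tau}{\sqrt\sigma}+\nabla\ln p\Big)\le\sqrt{\mathcal R}\,\Big(\sigma^{-1/2}\big(\bar{\mathbf E}|F_0^{-1/2}\eta_\tau|^2\big)^{1/2}+C\Big),$$

where $C$ depends only on $p$ and $F_0$. The maximal risk over $U$ is at least $\mathcal R$. Insert (A.2) and let $s\to\infty$. ∎

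## References

Ben Alaya, M. and Kebaier, A. (2013). Asymptotic behavior of the maximum likelihood estimator for ergodic and nonergodic square-root diffusions. *Stochastic Analysis and Applications* 31, 552–573.

Ben Alaya, M., Ngô, T.-B. T. and Pergamenchtchikov, S. (2025a). Optimal guaranteed estimation methods for the Cox–Ingersoll–Ross models. *Stochastics*. doi:10.1080/17442508.2025.2450219.

[BNP] Ben Alaya, M., Ngô, T.-B. T. and Pergamenchtchikov, S. (2025b). Truncated sequential guaranteed estimation for the Cox–Ingersoll–Ross models. *Sequential Analysis*; arXiv:2504.04923. Statement numbers refer to the arXiv version.

Cox, J. C., Ingersoll, J. E. and Ross, S. A. (1985). A theory of the term structure of interest rates. *Econometrica* 53, 385–407.

Di Nunno, G., Mishura, Y. and Yurchenko-Tytarenko, A. (2020). Sandwiched SDEs with unbounded drift driven by Hölder noises. arXiv:2012.11465.

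Galtchouk, L. and Pergamenshchikov, S. (2007). Uniform concentration inequality for ergodic diffusion processes. *Stochastic Processes and their Applications* 117, 830–839.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

Heston, S. L. (1993). A closed-form solution for options with stochastic volatility with applications to bond and currency options. *Review of Financial Studies* 6, 327–343.

Konev, V. V. and Pergamenshchikov, S. M. (1990). Truncated sequential estimation of the parameters in a random regression. *Sequential Analysis* 9, 19–41.

Novikov, A. A. (1972). Sequential estimation of the parameters of diffusion processes. *Matematicheskie Zametki* 12, 627–638.

Novikov, A. A., Shiryaev, A. N. and Kordzakhia, N. E. (2024). On parameter estimation of diffusion processes: sequential and fixed sample size estimation revisited. *Teoriya Veroyatnostei i ee Primeneniya* 69, 668–694.

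Poberezhets, A. and Ralchenko, K. (2026). Asymptotic normality and moment convergence of drift estimators in the CKLS model. arXiv:2612.18404.

Revuz, D. and Yor, M. (1999). *Continuous Martingales and Brownian Motion*, 3rd edition. Springer.

Skorokhod, A. V. (1961). Stochastic equations for diffusion processes in a bounded region. *Theory of Probability and its Applications* 6, 264–274.
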